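# Worst-Case Risk of a Pooled Start for Dissimilar Densities

Claude

*Autonomous unpublished manuscript*

Some key words: multiple density estimation, multiplicative correction, integrated absolute error, sharp constant

## Summary

Ker (2004) estimates each of $Q$ densities by multiplying a kernel estimate from the pooled samples by a correction estimated from the individual sample. His simulations suggest that little is lost when the densities are unalike. We ask how much can be lost. Take univariate data, the normal kernel, one bandwidth for all the corrections, and a pooled bandwidth at least as large. Then the $L_1$ risk, averaged over units, is at most an absolute constant times that of separate kernel estimates with the same bandwidth. This holds for all densities, all sample sizes and all $Q$. For smooth densities with finite variance and an oversmoothed start, the sharp asymptotic constant is 6. It falls to between 1.43 and 1.92 when each method uses its best common bandwidth. No absolute constant exists for a single unit, for bandwidths tuned unit by unit, for squared error, or in two or more dimensions.

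## 1. Introduction

Let $K$ be the standard normal density. For any function $J$, write $J_s(u)=J(u/s)/s$ and $R(J)=\int J^2$. Given independent random samples $X_{i1},\dots,X_{in_i}$ from densities $f_i$, $i=1,\dots,Q$, the separate and pooled kernel estimates are

$$\hat f_i(x)=\frac1{n_i}\sum_jK_h(x-X_{ij}),\qquad \hat g(x)=\frac1N\sum_{i,j}K_{h_p}(x-X_{ij}), \tag{1}$$

where $N=\sum n_i$. The second estimates the mixture $g=\sum\rho_if_i$, with $\rho_i=n_i/N$. Ker (2004, 2016) proposed

$$\tilde f_i(x)=\frac1{n_i}\sum_jK_h(x-X_{ij})\frac{\hat g(x)}{\hat g(X_{ij})}. \tag{2}$$

This is the estimator of Hjort and Glad (1995) with $\hat g$ in place of a parametric start. For $Q=1$ and $h_p=h$ it is the estimator of Jones et al. (1995). It changes the leading bias from $\frac12h^2f_i''$ to $\frac12h^2gr_i''$, where $r_i=f_i/g$, so the leading bias vanishes when the densities coincide.

It is less clear why (2) should be safe when they do not. Nothing in it detects dissimilarity, every feature of every density enters the start, and the denominator may be very small. Yet when Ker pooled nine quite different densities, with 500 observations from each, the average mean integrated squared error (MISE) rose by only about 5%. The MISE for one of the nine rose sixfold. We ask whether the stability of the average is a theorem, valid for all densities and any number of them.

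Earlier analyses compare the two biases for given densities. Hjort and Glad (1995) do so in both $L_2$ and $L_1$ on test densities. Ker (2004) gives an asymptotic condition under which pooling helps, and Jones et al. (1999) study related multiplicative corrections by expansions and simulation. Ker and Liu (2017) seek safety through model averaging. Safety can also be obtained by adding a selection or aggregation step on held-out data (Devroye and Lugosi, 2001; Rigollet and Tsybakov, 2007), but the guarantee is then for a different estimator. Yang and Madrid Padilla (2026) obtain rates for a related pooled fit with a group offset, assuming that the pooled density is smooth and bounded below. We know of no earlier bound on the loss incurred by (2) itself that is uniform over densities.

We measure performance by

$$\hat L=\sum_i\rho_iE\!\int|\hat f_i-f_i|,\qquad \tilde L=\sum_i\rho_iE\!\int|\tilde f_i-f_i|,\qquad L_g=E\!\int|\hat g-g|. \tag{3}$$

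Section 2 proves that $\tilde L\le C\hat L$ whenever $h_p\ge h$, with no assumption on the densities, and finds the sharp large sample constant. The explanation is particular to the pooled start. The corrections $(\rho_1r_1,\dots,\rho_Qr_Q)$ form a probability vector, and on the line this limits their total curvature. Section 3 constructs the worst cases. It shows that the averaging, the common bandwidth, the use of absolute rather than squared error, and the restriction to one dimension are each needed.

## 2.0 Absolute Error from a Pooled Start

For $v\in\mathbb R^Q$ let $|v|=\sum|v_i|$, and for a scalar or vector function let $\|F\|=\int|F|$. Put $p=(\rho_1f_1,\dots,\rho_Qf_Q)$, and define $\hat p$ and $\tilde p$ likewise. Then $g=|p|$, $\hat L=E\|\hat p-p\|$ and $\tilde L=E\|\tilde p-p\|$. Write

$$\delta_u^2F(x)=F(x+u)-2F(x)+F(x-u).$$

We set $r_i=0$ where $g=0$, and integrals involving $r_i''$ are over $\{g>0\}$. A density is *regular* if it has finite variance and a continuous, integrable second derivative. The letter $C$ denotes absolute constants.

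**PROPOSITION 1.** *For all densities on the line and all $u$,*

$$\sum_i\rho_i\|g\,\delta_u^2r_i\|\le6\sum_i\rho_i\|\delta_u^2f_i\|. \tag{4}$$

*If the densities are regular, then*

$$\sum_i\rho_i\|g\,r_i''\|\le6\sum_i\rho_i\|f_i''\|. \tag{5}$$

*The constant 6 is best possible in both, for every $Q\ge2$ and all positive weights.*

If the true $g$ is used as the start, the exact bias is $\frac12g\int K(v)\,\delta^2_{hv}r_i\,dv$. Thus (4) controls that bias at every bandwidth, and it does so for any symmetric kernel. The proof rests on the following lemma, which uses a potential function in the manner of Burkholder (1984).

**LEMMA 1.** *Let $F_k=G_kw_k$, $k\in\mathbb Z$, where the $w_k$ are probability vectors, $G_k\ge0$, and $G_k\to0$ as $|k|\to\infty$. Then*

$$\sum_k|G_{k+1}-G_k|\,|w_{k+1}-w_k|\le2\sum_k|F_{k+1}-2F_k+F_{k-1}|.$$

*Proof.* For a probability vector $w$ and a vector $v$ with $s=\sum v_i$, define

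$$\Lambda(w,v)=\sum_i(sw_i-v_i^+)^+-\sum_i\{-sw_i-(-v_i)^+\}^+.$$

As a function of $v$ this is odd, continuous and piecewise linear. The second sum vanishes for $s\ge0$. On a linear piece in $\{s>0\}$, with $S=\{i:sw_i>v_i^+\}$,

$$\partial\Lambda/\partial v_j=\sum_{i\in S}w_i-1\{j\in S,\ v_j>0\}\in[-1,1].$$

Hence $|\Lambda(w,v)-\Lambda(w,v')|\le|v-v'|$ for all $v,v'$.

Let $v=F_{k+1}-F_k$, so that $s=G_{k+1}-G_k$. We claim that

$$\Lambda(w_k,v)-\Lambda(w_{k+1},v)=\tfrac12|s|\,|w_{k+1}-w_k|. \tag{6}$$

By oddness, and by exchanging $k$ and $k+1$, we may take $s\ge0$. We have

$$sw_k-v=G_{k+1}(w_k-w_{k+1}),\qquad sw_{k+1}-v=G_k(w_k-w_{k+1}).$$

If $w_{k,i}\le w_{k+1,i}$, both $sw_{k,i}$ and $sw_{k+1,i}$ are at most $v_i$, and coordinate $i$ contributes nothing to the left side of (6). Otherwise both are at least $v_i^+$, and it contributes $s(w_{k,i}-w_{k+1,i})$. Summing over $i$ gives (6).

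Now sum (6) over $k$ and group the two terms containing each $w_k$. Each group is at most $|F_{k+1}-2F_k+F_{k-1}|$ by the Lipschitz property. The end terms tend to zero because $|\Lambda(w,v)|\le|v|$. ∎

*Proof of (4) and (5).* With $\delta^2$ denoting the second difference in $k$,

$$G_k\delta^2w_k=\delta^2F_k-w_k\delta^2G_k-\sum_{\pm}(G_{k\pm1}-G_k)(w_{k\pm1}-w_k).$$

Since $|\delta^2G_k|\le|\delta^2F_k|$, Lemma 1 gives $\sum G_k|\delta^2w_k|\le(1+1+4)\sum|\delta^2F_k|$.

Apply this to $F_k=p(x+ku)$, which is summable for almost every $x$. To handle zeros of $g$, append a zero coordinate to $F_k$ and let $w_k$ put all its mass there when $G_k=0$. Integration over $0\le x<|u|$ gives (4). Division by $u^2$, the bound $\|\delta_u^2p\|\le u^2\|p''\|$ and Fatou's lemma give (5). ∎

Sharpness is proved in Section 3.1. The same passage to the limit in Lemma 1 shows that a smooth integrable vector function $H$ with positive coordinates and $G=|H|$ satisfies

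$$\int|G'|\,|(H/G)'|\le2\|H''\|. \tag{7}$$

For related bounds on nonlinear maps of scalar functions with integrable second derivatives, see Savaré (1996) and Bourdaud and Moussai (2018).

Our main result concerns the actual estimator, whose start is random and depends on the observations being corrected. Let $\hat f_{i,h/2}$ be the separate estimate with bandwidth $h/2$.

**PROPOSITION 2.** *There is an absolute constant $C$ such that the following hold for univariate data, the normal kernel, all $Q\ge1$, all sample sizes and all $h,h_p>0$.*

*(a) If $h_p\ge h$, then for every data set*

$$\sum_i\rho_i\|\tilde f_i-\hat f_i\|\le Ch^2\sum_i\rho_i\|\hat f_{i,h/2}''\|.$$

*(b) For all densities, $\tilde L\le C\hat L$ if $h_p\ge h$, and $\tilde L\le C(\hat L+L_g)$ if $h_p<h$.*

The next two subsections give the proof.

### 2.1 Comparison on a Fixed Data Set

Let $\nu_i$ put mass $1/N$ at each $X_{ij}$, and let $\nu=(\nu_1,\dots,\nu_Q)$ and $\bar\nu=\sum\nu_i$. Define the measures $\lambda=\nu/\hat g$ and $\bar\lambda=\bar\nu/\hat g$. Then $\hat p=K_h*\nu$ and $\tilde p=\hat g\,(K_h*\lambda)$. Put

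$$c=\max(h,h_p),\quad H=K_c*\nu,\quad G=|H|,\quad \theta=G'/G,\quad z=c\theta,$$

$$\Gamma=|(K_{h/2}*\nu)''|,\qquad e=\hat g-G,\qquad \mathcal E=\|e\|+h_p\|e'\|.$$

Note that $e=0$ when $h_p\ge h$. Let $\kappa(y)=2|y|\int_{|y|}^\infty K$, which is a probability density.

The next lemma contains a weight $\omega$ that is needed only for the sharp constant in Section 2.4. For Proposition 2, take $\omega=1$.

**LEMMA 2.** *Suppose that $\omega>0$, that $\min(1,|z|)\le\omega\le1$, and that $\omega(x)\le\omega(y)\exp(|x-y|/c)$ for all $x,y$. Then, with $W=\int\omega\Gamma$,*

$$\|\tilde p-\hat p\|\le\frac{h^2}2\int|G''|\,(\kappa_h*\bar\lambda)+2h^2\|H''\|+Ch^2\Big\{W+\frac hc\|G''\|\Big\}+C\mathcal E. \tag{8}$$

*In particular, $\|\tilde p-\hat p\|\le Ch^2\|\Gamma\|+C\mathcal E$.*

*Proof. Step 1: control of the denominator.* Let $\mu$ be a finite positive measure and $I$ an interval of length $s$. On $I$ we have $K_s*\mu\ge K(1)\mu(I)/s$, so

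$$\int_I\frac{d\mu}{K_s*\mu}\le\frac s{K(1)}. \tag{9}$$

Call a measure *spread* if it gives mass at most $Cc$ to each interval of length $c$. By (9), $\bar\lambda$ is spread. So are its translates, and so are the functions $|J_h|*\bar\lambda$, regarded as measures, for fixed integrable $J$. The function $|\hat p|/G$ is also spread. It equals 1 if $c=h$, and otherwise (9) applies with $s^2=c^2-h^2$.

We have $|G''|\le|H''|\le K_s*\Gamma$, where $s^2=c^2-h^2/4$ and so $c/2\le s\le c$. For spread $\mu$, summing over intervals of length $c$ gives $\int\exp(|x-y|/c)K_s(x-y)\,d\mu(x)\le C$. Similarly, $|\hat p''|\le K_{\sqrt3h/2}*\Gamma$. Therefore

$$\int\omega|G''|\,d\mu\le CW\quad(\mu\text{ spread}),\qquad \int\omega|\hat p''|\le CW. \tag{10}$$

Also, $\sup_I|\psi|\le l^{-1}\int_I|\psi|+\int_I|\psi'|$ on an interval of length $l$. If $\mu$ gives mass at most $Cl$ to all such intervals, it follows that

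$$\int|\psi|\,d\mu\le C(\|\psi\|+l\|\psi'\|). \tag{11}$$

Taking $l=h_p$ gives $\int|e|\,d\bar\lambda\le C\mathcal E$.

*Step 2: two estimates for $G$.* The Cauchy–Schwarz inequality, applied to the normal mixture $G$, gives $G\theta^2\le G''+G/c^2$. Hence

$$G\theta^2\le\tfrac43|G''|\quad\text{and}\quad\omega=1\qquad\text{on }\{|z|>2\}. \tag{12}$$

Next let $\phi(z)=z/(1+|z|)$ and $P=G|z|^3/(1+|z|)^2$. Since $cz'=c^2G''/G-z^2$,

$$c\{G\phi(z)\}'=P+c^2G''\phi'(z).$$

Integration gives $\int P\le c^2\|G''\|$. The function $\psi=G|\phi(z)|^3$ satisfies $\psi\le P$ and $c|\psi'|\le4P+3c^2|G''|$. Moreover $G|z|^3\le27\psi$ when $|z|\le2$. By (11),

$$\int_{|z|\le2}G|z|^3\,d\mu\le Cc^2\|G''\|\qquad(\mu\text{ spread}). \tag{13}$$

*Step 3: an exact expansion.* For $k=0,\dots,3$ put $J^{[k]}(u)=u^kK(u)$, $\alpha_k=J^{[k]}_h*\lambda$ and $m_k=J^{[k]}_h*\nu$. Each $|\alpha_k|$ is spread, and

$$m_0=\hat p,\qquad m_1=-h\hat p',\qquad m_2=\hat p+h^2\hat p''.$$

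Write $G(x)=\hat g(u)+G'(x)(x-u)+T(x,u)-e(u)$, where

$$T(x,u)=-(x-u)^2\int_0^1t\,G''(u+t(x-u))\,dt.$$

Multiply by $J^{[k]}_h(x-u)$ and integrate against $\lambda$. With $\tau=h\theta$, this gives for $k\le2$

$$G\alpha_k=m_k+\tau G\alpha_{k+1}+b_k,\qquad b_k(x)=\int J^{[k]}_h(x-u)\{T(x,u)-e(u)\}\,d\lambda(u). \tag{14}$$

Substitute $x=u+hv$ and use $\omega(u+hv)\le\omega(u+thv)\exp|v|$. Applying (10) to translates of $\bar\lambda$ yields

$$\int\omega|b_k|\le Ch^2W+C\mathcal E. \tag{15}$$

If $t$ and $v$ are independent, with densities $2t$ on $[0,1]$ and $v^2K(v)$, then $tv$ has density $\kappa$. The same substitution without the weight therefore gives

$$\|b_0\|\le\frac{h^2}2\int|G''|(\kappa_h*\bar\lambda)+C\mathcal E.$$

By (14),

$$\tilde p-\hat p=b_0+e\alpha_0+\tau G\alpha_1.$$

If $e$ is not identically zero, then $c=h$ and $|\alpha_0|=K_h*\bar\lambda\le C$. Thus $\|e\alpha_0\|\le C\mathcal E$.

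It remains to bound $\tau G\alpha_1$. Note that $|\tau|\le|z|$. On $\{|\tau|>2\}$, (12) gives $|\tau G\alpha_1|\le\frac43h^2\omega|G''||\alpha_1|$, whose integral is at most $Ch^2W$ by (10). On $\{|\tau|\le2\}$, two more uses of (14) give

$$\tau G\alpha_1=-h^2\theta(\hat p'-\theta\hat p)+\{\tau^2h^2\hat p''+\tau b_1+\tau^2b_2\}+\tau^3G\alpha_3.$$

On this set $|\tau|\le2\omega$, so the braces contribute at most $Ch^2W+C\mathcal E$, by (10) and (15). Where $|z|>2$, the last term contributes at most $Ch^2W$, by (12) and (10). Where $|z|\le2$, it contributes at most $C(h/c)^3c^2\|G''\|$, by (13).

*Step 4: the first term.* To finish we show that

$$\int|\theta|\,|\hat p'-\theta\hat p|\le2\|H''\|+CW. \tag{16}$$

Put $D=\hat p-H$. On $\{|z|\le4\}$ the integrand is at most

$$|G'|\,|(H/G)'|+16\,\omega\,(|D'|/c+|D|/c^2).$$

The first part is handled by (7). For the second, let $s^2=c^2-h^2$. Taylor's formula and the symmetry of $K$ give

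$$\frac{|D'(x)|}c+\frac{|D(x)|}{c^2}\le\int K(v)(|v|+v^2)\int_0^1|\hat p''(x+tsv)|\,dt\,dv.$$

The integral of this against $\omega$ is at most $CW$, by (10).

On $\{|z|>4\}$, the integral of $\theta^2|\hat p|$ is at most $CW$. This follows from (12) and (10), because $|\hat p|/G$ is spread. On the same set $|\theta|\le2q$, where $q=(|\theta|-2/c)^+$. So it suffices to bound $\int q|\hat p'|$.

For a coordinate $F$ of $\hat p$, let $\Psi=\max\{-qF,\min(F',qF)\}$. This function is locally Lipschitz and tends to zero at infinity. Almost everywhere, its derivative is

- $0$, where $q=0$;
- $F''$, where $q>0$ and $|F'|\le qF$;
- $q|F'|+\operatorname{sgn}(F')\,q'F$, where $q>0$ and $|F'|>qF$.

Integrate $\Psi'$, and use $q|F'|\le q^2F$ on the second set. The result is

$$\int q|F'|\le\int_{q>0}|F''|+\int(q^2+|q'|)F.$$

Since $\theta'=G''/G-\theta^2$, (12) gives $q^2+|q'|\le4\omega|G''|/G$ almost everywhere. Sum over coordinates and apply (10) to obtain $\int q|\hat p'|\le CW$.

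This proves (16), and hence (8). The last assertion of the lemma follows from (8) and (10) with $\omega=1$, together with $\|G''\|\le\|H''\|\le\|\Gamma\|$. ∎

Proposition 2(a) is the case $e=0$.

### 2.2 Taking Expectations

For Proposition 2(b) it now suffices to prove that

$$h^2E\|\Gamma\|\le C\hat L,\qquad E\mathcal E\le C(\hat L+L_g). \tag{17}$$

For any estimator, the norm of the bias is at most the $L_1$ risk, and the expected norm of the centred estimator is at most twice that risk. We need three further facts.

First,

$$h^2\|(K_{h/2}*f)''\|\le C\|K_h*f-f\| \tag{18}$$

for every integrable $f$. This is an instance of the strong converse inequalities of Ditzian and Ivanov (1993). To prove it, note that the Fourier transforms of the two functions differ by the factor $m(h\xi)$, where

$$m(\xi)=\frac{\xi^2\exp(-\xi^2/8)}{1-\exp(-\xi^2/2)}.$$

This is a Schwartz function, and so is the transform of an integrable function.

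Second, as shown by Devroye (1988),

$$E\|\hat f_i-f_i\|\ge n_i^{-1/2}/C. \tag{19}$$

For completeness, choose $t$ at which the characteristic function $\varphi$ of $f_i$ has modulus $1/2$. Let $\hat\varphi$ be its empirical version and $\beta=\exp(-h^2t^2/2)$. Then $\|\hat f_i-f_i\|\ge|\beta\hat\varphi(t)-\varphi(t)|$. If $\beta\le1/2$, the expectation is at least $1/4$. Otherwise it is at least $\frac14E|\hat\varphi(t)-\varphi(t)|$. The second moment of this last quantity is $3/(4n_i)$ and its fourth is at most $C/n_i^2$, so Hölder's inequality gives (19).

Third, suppose that $|J(u)|\le C\{K(u-1)+K(u+1)\}$. Let $Y_1,\dots,Y_n$ be independent, not necessarily identically distributed, with centred empirical measure $M$. Then

$$E\|J_s*M\|\le CE\|K_s*M\|+\frac Cn\int\Big[\sum_j\{EK_s(x-Y_j)\}^2\Big]^{1/2}dx. \tag{20}$$

Indeed, symmetrization gives $E|J_s*M(x)|\le2n^{-1}E\{\sum_jJ_s(x-Y_j)^2\}^{1/2}$. After integration in $x$ we may replace $J$ by $K$, at the cost of a constant. Centre the summands by the triangle inequality. Then use the Marcinkiewicz–Zygmund inequality, $E(\sum\xi_j^2)^{1/2}\le CE|\sum\xi_j|$ for independent centred $\xi_j$.

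For sample $i$ the last term in (20) is $Cn_i^{-1/2}$. Taking $J=(K_{1/2})''$ and $s=h$, and using (18) and (19), proves the first part of (17).

For the second part, let $h_p<h$ and $s^2=h^2-h_p^2$. The triangle inequality gives $E\|e\|\le L_g+\hat L$. Since $e=K_{h_p}*(\bar\nu-K_s*\bar\nu)$,

$$h_p\|e'\|\le2\|(K')_{h_p}*(\bar\nu-g)\|+\|g-K_s*g\|.$$

The last norm is at most $\|g-K_h*g\|+\|K_{h_p}*g-g\|\le\hat L+L_g$. For the other, apply (20) to the pooled sample with $J=K'$. The last term in (20) is then at most $C\sum\rho_in_i^{-1/2}\le C\hat L$. This proves (17) and Proposition 2. ∎

### 2.3 Smoothing Parameter, Grouping and Integration Considerations

At $h_p=h$ we have $L_g\le\hat L$. So $\tilde L\le C\hat L$ also holds for every nonrandom $h_p$ that estimates $g$ at least as well as $h$ does.

The right side of Proposition 2(a) does not involve $h_p$ and is additive over units. The units may therefore be partitioned by any data-dependent rule, with each group using its own pooled start and its own data-dependent $h_p\ge h$. For nonrandom $h$, the bound $\tilde L\le C\hat L$ persists. It even allows arbitrary dependence between samples, because the first part of (17) was proved one sample at a time.

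Rescaling $\tilde f_i$ to integrate to one moves it by $|1-\int\tilde f_i|\le\|\tilde f_i-f_i\|$. This at most doubles the constant in Proposition 2(b).

### 2.4 Large Sample Constants

Fix regular densities and the proportions $\rho_i$, and let $N\to\infty$. Take $h=aN^{-1/5}$ and an oversmoothed start, meaning that $h_p\to0$ and $N^{1/5}h_p\to\infty$. Define

$$\hat A(a)=\lim N^{2/5}\hat L,\qquad \tilde A(a)=\limsup N^{2/5}\tilde L.$$

**PROPOSITION 3.** *Under these conditions,*

$$\tilde A(a)\le6\hat A(a)\quad\text{for all }a>0,\qquad \inf_a\tilde A(a)\le1.92\inf_a\hat A(a).$$

*For every $Q\ge2$, the first constant is best possible and the second cannot be lowered below $6^{1/5}>1.43$.*

*Proof of the inequalities.* Let $Z$ be standard normal and $\sigma_i^2=R(K)f_i/\rho_i$. Regular densities are uniformly continuous. Also, $(K_s*f_i)^{1/2}\to f_i^{1/2}$ in $L_1$ as $s\to0$, since Cauchy–Schwarz and the finite variance control the tails. The pointwise central limit theorem and generalized dominated convergence now give the familiar formula

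$$\hat A(a)=\sum_i\rho_i\int E\big|\tfrac12a^2f_i''+a^{-1/2}\sigma_iZ\big| \tag{21}$$

(Devroye and Györfi, 1985; Hall and Wand, 1988). We shall show that

$$\limsup h^{-2}E\|\tilde p-\hat p\|\le\tfrac52\|p''\|. \tag{22}$$

For large $N$ we have $c=h_p$ and $e=0$. Bounding centred absolute moments by standard deviations gives

$$E\|H''\|\le\|p''\|+O\{(Nc^5)^{-1/2}\},\qquad E\Gamma\le K_{h/2}*|p''|+C_1\sum_i(K_h*f_i)^{1/2},$$

where $C_1$ depends on $a$ and the $\rho_i$. The last bound converges in $L_1$ to $\gamma=|p''|+C_1\sum f_i^{1/2}$, which vanishes almost everywhere on $\{g=0\}$.

Given $\eta>0$, we can therefore choose $\omega=\epsilon^\zeta$ with $\int\omega\gamma<\eta$. Here $\epsilon>0$ is small, and $\zeta$ is a Lipschitz function with values in $[0,1]$ and compact support $\Omega\subset\{g>0\}$. For small $c$, this $\omega$ satisfies the growth condition of Lemma 2.

Consider the event that the pooled empirical distribution function is uniformly within $N^{-1/4}$ of its mean. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied to each sample, its complement has probability at most $2\sum_i\exp(-2\rho_iN^{1/2})$. Proposition 2(a) gives $\|\tilde p-\hat p\|\le C$ for all data, so the complement is negligible.

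On the event, integration by parts shows that $G\to g$, $cG'\to0$ and $\kappa_h*\bar\nu\to g$ uniformly. Thus $z\to0$ uniformly on $\Omega$, and Lemma 2 applies for large $N$.

Moreover $\kappa_h*\bar\lambda\le1+o(1)$ uniformly on $\Omega$. To see this, note that points within a small distance $\delta$ of $x$ contribute at most $\kappa_h*\bar\nu(x)/\inf_{|u-x|\le\delta}G(u)$. The others contribute $o(1)$, by (9). Off $\Omega$ we have $\omega=1$, so that part of the first integral in (8) is at most $CW$, by (10).

Since $h/c\to0$, (8) bounds the left side of (22) by $(\frac12+2)\|p''\|+C\eta$. This proves (22).

Put $B=\frac12\|p''\|$ and $S=\sum\rho_i\int\sigma_i$. Then $\tilde A(a)\le\hat A(a)+5a^2B$, while (21) gives

$$a^2B\le\hat A(a)\le a^2B+(2/\pi)^{1/2}a^{-1/2}S. \tag{23}$$

The first inequality of the proposition follows, and so does

$$\tilde A(a/3)\le\tfrac23a^2B+(6/\pi)^{1/2}a^{-1/2}S.$$

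On the other hand, for real $\beta$ and $\sigma\ge0$,

$$E|\beta+\sigma Z|\ge E\{(|\beta|+\sigma Z)\operatorname{sgn}(Z+0.45)\}\ge0.34728|\beta|+0.721\sigma.$$

Hence $\hat A(a)\ge0.34728\,a^2B+0.721\,a^{-1/2}S$. Comparing coefficients gives $\tilde A(a/3)\le1.92\hat A(a)$. ∎

## 3.0 Worst Cases

We now construct the unfavourable families. The following limit, combined with Fatou's lemma, turns lower bounds for the leading bias into lower bounds for the risk. It is the distributional form of the expansions of Hjort and Glad (1995) and Ker (2004).

**LEMMA 3.** *In the setting of Section 2.4, take $h_p=N^{-1/7}$. If $g(x)>0$, then $N^{2/5}\{\tilde f_i(x)-f_i(x)\}$ converges in distribution to $\frac12a^2g(x)r_i''(x)+a^{-1/2}\sigma_i(x)Z$.*

*Proof.* Since $N^{-1/2}h_p^{-3}\to0$, integration by parts shows that $\hat g$ and its first two derivatives converge locally uniformly in probability. Put $q(u)=\hat g(x)/\hat g(u)$. As $q(X_{ij})\le N$, observations farther than $h\log N$ from $x$ contribute $o(h^2)$. Expanding $q$ about $x$ for the others gives, at $x$,

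$$\tilde f_i=\hat f_i+h^2q'\hat f_i'+\tfrac12h^2\{q''+o_P(1)\}(\hat f_i+h^2\hat f_i'')+o_P(h^2).$$

Now $\hat f_i\to f_i$, $\hat f_i'\to f_i'$ and $h^2\hat f_i''\to0$ in probability. So $h^{-2}(\tilde f_i-\hat f_i)\to\frac12(gr_i''-f_i'')$, and the central limit theorem for $\hat f_i$ finishes the proof. ∎

### 3.1 Approaching the Constant Six

Fix $\epsilon\in(0,1)$, a positive integer $m$ and a large number $\ell$. On $[0,\ell^{2m}]$ put $p_1(x)=x$ and $p_2=\epsilon\psi$. Here $\psi$ is continuous, $\psi(0)=0$, and its slope is 1 on each interval $(\ell^{2j},\ell^{2j+1})$, $0\le j<m$, and 0 elsewhere. Continue both functions linearly to zero at $2\ell^{2m}$, and set them to zero outside $[0,2\ell^{2m}]$.

Convolve both with a smooth symmetric density supported on $[-\eta,\eta]$. Adding the jumps in slope gives

$$\|p''\|\le2m\epsilon+6.$$

Let $g=p_1+p_2$ and $w=p_2/g$. On $(\eta,\ell^{2m}-\eta)$,

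$$gw''=(1-w)p_2''-2g'w',\qquad g'\ge1,\qquad w\le\epsilon/(1+\epsilon).$$

Let $\eta\to0$. In the limit, the neighbourhoods of the $2m$ corners of $\psi$ contribute at least $2m\epsilon/(1+\epsilon)$ to $\int g|w''|$. The rest contributes at least twice the total variation of $w$ on $[1,\ell^{2m}]$.

The ratio $\psi(x)/x$ is at most $1/\ell$ at even powers of $\ell$, and at least $1-1/\ell$ at odd powers. So this variation is at least $2m\epsilon/(1+\epsilon)-o(1)$ as $\ell\to\infty$. The coordinate $1-w$ contributes equally. The ratio $\|g(p/g)''\|/\|p''\|$ is thus in the limit at least

$$\frac{12m\epsilon}{(1+\epsilon)(2m\epsilon+6)},$$

which tends to 6 as $m\to\infty$ and then $\epsilon\to0$.

To obtain densities, multiply $p_1$ and $p_2$ by a common small constant and set the other $p_i$ to zero. Bring each $p_i$ up to mass $\rho_i$ by adding a smooth compactly supported bump to the right of the construction. If these bumps are dilated by a factor $t$, they add only $O(t^{-2})$ to $\|p''\|$. This completes the proof of Proposition 1.

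The bumps contribute an amount of order $t^{1/2}$ to $S$, so for large $t$ they account for nearly all of it. Apply Lemma 3, retaining only the bias on the original interval and only the noise on the bumps. For any $\delta>0$ we obtain regular densities such that

$$\tilde A(a)\ge(1-\delta)\{6a^2B+(2/\pi)^{1/2}a^{-1/2}S\}\quad\text{for all }a.$$

Compare this with the upper bound in (23). Large $a$ gives the ratio 6, and minimizing both expressions gives $6^{1/5}$. This completes the proof of Proposition 3. ∎

### 3.2 Individual Units and Squared Error

In this subsection $Q\ge2$, the sample sizes are equal, and $h_p=N^{-1/7}$. Let

$$\hat A_i=\inf_a\limsup N^{2/5}E\|\hat f_i-f_i\|,$$

and define $\tilde A_i$ likewise. Each unit now has its own best bandwidth.

**PROPOSITION 4.** *With suprema over regular densities,*

$$\sup\frac{\tilde A_2}{\hat A_2}=\infty,\qquad \sup\frac{\sum_i\tilde A_i}{\sum_i\hat A_i}\ge\frac{Q^{4/5}}C.$$

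*Over regular densities with square integrable second derivatives,*

$$Q\le\sup\frac{\sum_iR(gr_i'')}{\sum_iR(f_i'')}\le196\,Q. \tag{24}$$

*Proof.* Let $\psi$ be a nonzero smooth even function supported on $[-1,1]$, and put $b(x)=k^{-1}\psi(x)\sin kx$. As $k\to\infty$, $b\to0$ uniformly, $b'$ stays bounded and $\|b''\|\to\infty$. In both examples below, $gr_i''=f_i''-r_ig''+O(1)$ uniformly on $[-1,1]$, and nothing depends on $k$ elsewhere.

Take $f_1=K+b$ and $f_2=\dots=f_Q=K$. Then $\|f_1''\|\sim\|b''\|$, and $\|gr_i''\|\sim\|b''\|/Q$ for $i\ge2$. With $S_i=\int\sigma_i$, the one-sample form of (21) and Lemma 3 give

$$\hat A_i\le CS_i^{4/5}\|f_i''\|^{1/5},\qquad \tilde A_i\ge S_i^{4/5}\|gr_i''\|^{1/5}/C.$$

The $S_i$ have a common positive limit, so the first two claims follow.

Next take $f_1=K$ and $f_i=K(\cdot-\ell)+b$ for $i\ge2$, and put $w=p/g$. On $[-1,1]$,

$$gr_1''=-(Q-1)w_1b''+O(1),\qquad gr_i''=w_1b''+O(1)\quad(i\ge2).$$

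As $k\to\infty$ and then $\ell\to\infty$, $w_1\to1$ there. The ratio in (24) tends to $\{(Q-1)^2+Q-1\}/(Q-1)=Q$.

For the upper bound we use $R(f'^2/f)\le9R(f'')$ (see Lions and Villani, 1995), with $f'^2/f=0$ where $f=0$. It follows by Cauchy–Schwarz from

$$\int\frac{f'^4}{(f+\epsilon)^2}=3\int\frac{f'^2f''}{f+\epsilon}$$

on letting $\epsilon\to0$. Write $\|F\|_2^2=\sum_iR(F_i)$. We have

$$gw''=p''-wg''-2g'p'/g+2wg'^2/g,\qquad 2|g'p_i'|/g\le p_i'^2/p_i+w_ig'^2/g.$$

Hence $\|gw''\|_2\le4\|p''\|_2+10\|g''\|_2\le14\sqrt Q\,\|p''\|_2$. ∎

So the worst inflation of the squared bias term in Ker's asymptotic MISE, summed over units, is of exact order $Q$. By Lemma 3, the asymptotic ratio of average MISEs can be as large as nearly $Q^{1/5}$, even when each method uses its best common bandwidth.

### 3.3 Several Dimensions

Definitions (1)–(3) extend to $\mathbb R^d$, with the standard $d$-variate normal kernel.

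**PROPOSITION 5.** *Let $d\ge2$, $Q=2$, $n_1=n_2$ and $h_p=h$. Then $\tilde L/\hat L$ is unbounded over smooth positive densities, sample sizes and bandwidths.*

*Proof.* Let $U$ be the Bessel kernel, the radial probability density solving $U-\Delta U=\delta_0$. It is positive and smooth away from the origin, and it tends to infinity there because $d\ge2$. The outward flux of $\nabla U$ through a shrinking sphere about the origin tends to $-1$.

Consider finitely many distinct points $y_j$, with masses $m_j>0$ summing to one and labels $t_j\in[0,1]$. Put

$$g=\sum m_jU(\cdot-y_j),\quad p_1=\sum m_jt_jU(\cdot-y_j),\quad p_2=g-p_1,\quad w=p_1/g.$$

Then $w(x)\to t_j$ as $x\to y_j$. Away from these points $\Delta g=g$ and $\Delta p_1=p_1$, so $g\Delta w=-2\nabla g\cdot\nabla w$. We show that $I=\int|\nabla g\cdot\nabla w|$ can be made arbitrarily large.

Split a point $y$, of mass $m$ and label $t$, into two points $y\pm\epsilon v$, of masses $m/2$ and labels $t\pm\delta$. Here $v$ is a unit vector. Let $\Omega_\pm$ be the halves of the ball of small radius $\eta$ about $y$, cut perpendicular to $v$. Apply the divergence theorem to $w\nabla g$, removing shrinking balls about the new points. This gives

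$$\int_{\Omega_\pm}\nabla g\cdot\nabla w=\frac m2(t\pm\delta)+\int_{\partial\Omega_\pm}w\,\partial_ng-\int_{\Omega_\pm}wg.$$

On the flat boundary the two new contributions to $\partial_ng$ cancel, leaving an integral of size $O(\eta^{d-1})$. Let $\epsilon\to0$ and then $\eta\to0$. The integral over the curved boundary tends to $-mt/2$, and the last integral tends to zero. The right side therefore tends to $\pm m\delta/2$. Fatou's lemma outside the ball now gives

$$\liminf_{\epsilon\to0}I_{\rm new}\ge I_{\rm old}+m\delta.$$

Thus, unless $I$ is already infinite, a split can be made to increase it by at least $m\delta/2$.

Start with one point of label $1/2$, and take $\delta=1/(2k)$. In each round, split in turn every point whose label is not 0 or 1. Weighted by mass, the labels follow a symmetric random walk stopped at 0 and 1, whose expected duration is $k^2$. After finitely many rounds the total mass that has been split is at least $k^2/2$, so $I\ge k/8$. The mean label stays at $1/2$, so $2p_1$ and $2p_2$ are densities.

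Convolve $p_1$ and $p_2$ with a normal density of small variance, and keep the same notation. The equation for $U$ gives $\|\Delta p\|\le2$. Before smoothing, $\|g\Delta(p/g)\|=4I\ge k/2$. By Fatou's lemma, it is at least $k/4$ afterwards if the variance is small enough.

Finally, fix $h$ and let $N\to\infty$. Then $\hat L\to\|K_h*p-p\|\le h^2\|\Delta p\|/2$. With $g_h=K_h*g$, we also have $\tilde p\to g_h\,K_h*(p/g_h)$ pointwise in probability. As $h\to0$, Taylor's formula gives

$$h^{-2}\{g_h\,K_h*(p/g_h)-p\}\to\tfrac12g\Delta(p/g)$$

pointwise. Distant contributions are negligible in both limits. Indeed, the argument for (9) bounds the mass that $\bar\nu/\hat g$ and $g/g_h$ give to any unit cube, uniformly for $h\le1$. Two applications of Fatou's lemma yield

$$\liminf_{h\to0}\liminf_{N\to\infty}\tilde L/\hat L\ge k/8.$$

Since $k$ is arbitrary, the proposition follows. ∎

## 4.0 Conclusions

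On the line, with the normal kernel, a common bandwidth and $h_p\ge h$, Ker's estimator loses at most a constant factor in average absolute error. This needs no smoothness, similarity, trimming or selection step, and the factor does not grow with the number of units. For regular densities and an oversmoothed start, the worst asymptotic factor is exactly 6 at equal bandwidths.

The protection applies to the group. A smooth density can suffer badly from being pooled with a rough one. The guarantee also fails for bandwidths tuned unit by unit, for squared error as $Q$ grows, and in several dimensions. Ker's simulations used squared error and individual bandwidths, and also standardized each sample, so they motivate our bounds but are not instances of them.

We have not computed the constant in Proposition 2, and our proof of it uses the normal kernel. The exact worst asymptotic factor at the best common bandwidths, which lies between $6^{1/5}$ and 1.92, remains open.

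## References

Bourdaud, G. & Moussai, M. (2018) "Continuity of composition operators in Sobolev spaces." arXiv:1812.00212.

Burkholder, D.L. (1984) "Boundary value problems and sharp inequalities for martingale transforms." *Annals of Probability*, **12**, 647-702.

Devroye, L. (1988) "The kernel estimate is relatively stable." *Probability Theory and Related Fields*, **77**, 521-536.

Devroye, L. & Györfi, L. (1985) *Nonparametric Density Estimation: The $L_1$ View.* Wiley.

Devroye, L. & Lugosi, G. (2001) *Combinatorial Methods in Density Estimation.* Springer.

Ditzian, Z. & Ivanov, K.G. (1993) "Strong converse inequalities." *Journal d'Analyse Mathématique*, **61**, 61-111.

Hall, P. & Wand, M.P. (1988) "Minimizing $L_1$ distance in nonparametric density estimation." *Journal of Multivariate Analysis*, **26**, 59-88.

Hjort, N.L. & Glad, I.K. (1995) "Nonparametric density estimation with a parametric start." *Annals of Statistics*, **23**, 882-904.

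Jones, M.C., Linton, O. & Nielsen, J.P. (1995) "A simple bias reduction method for density estimation." *Biometrika*, **82**, 327-338.

Jones, M.C., Signorini, D.F. & Hjort, N.L. (1999) "On multiplicative bias correction in kernel density estimation." *Sankhyā A*, **61**, 422-430.

Ker, A.P. (2004) "Nonparametric estimation of possibly similar densities." Cardon Research Paper 2004-06, University of Arizona.

Ker, A.P. (2016) "Nonparametric estimation of possibly similar densities." *Statistics & Probability Letters*, **117**, 23-30.

Ker, A.P. & Liu, Y. (2017) "Bayesian model averaging of possibly similar nonparametric densities." *Computational Statistics*, **32**, 349-365.

Lions, P.-L. & Villani, C. (1995) "Régularité optimale de racines carrées." *Comptes Rendus de l'Académie des Sciences, Série I*, **321**, 1537-1541.

Rigollet, P. & Tsybakov, A.B. (2007) "Linear and convex aggregation of density estimators." *Mathematical Methods of Statistics*, **16**, 260-280.

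Savaré, G. (1996) "On the regularity of the positive part of functions." *Nonlinear Analysis*, **27**, 1055-1074.

Yang, H. & Madrid Padilla, O.H. (2026) "Two-stage score estimation for group-specific diffusion models." arXiv:2610.20979.
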